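# The Approximation Landscape of Fair Distribution of Delivery Orders Beyond Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delivery orders placed on a road network must be divided among identical agents who start and finish at a common hub. The minimax share (MMS) is the standard fairness benchmark for this problem, but its algorithmic study has concentrated on trees. We ask on which networks it can be approximated arbitrarily well when the number of agents is part of the input. For weighted networks of bounded treewidth, we give a deterministic polynomial-time approximation scheme. For weighted planar networks, and for every class that excludes an apex graph as a minor, we give a randomized quasi-polynomial-time approximation scheme. On every other minor-closed class, any ratio below 5/4 is NP-hard to achieve, even without weights. Unless NP has randomized quasi-polynomial-time algorithms, this determines exactly which minor-closed classes admit such a scheme.

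## 1 Introduction

Courier platforms, postal services, and volunteer programs divide delivery orders among their workers every day. A worker's burden is the length of her route, so the cost of an order depends on which other orders she carries. When longer routes cannot be compensated with money, the routes themselves have to be fair.

Hosseini, Narang, and Wąs [10] modeled this as a fair division problem and adopted the *minimax share* (MMS), the smallest workload that can be guaranteed to all agents at once. Hosseini and Schierreich [11] charted the complexity of finding MMS allocations on weighted trees. They closed by asking what can be done on networks with cycles, and whether structural restrictions help there.

Exact MMS allocations are NP-hard to find even on stars [11]. We therefore ask: *on which networks can every agent be guaranteed at most $1+\varepsilon$ times her share, for any number of agents?*

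The usual tools for routing on planar and tree-like networks control the *total* length of the routes. Fairness requires control of *every* route. A solution that overloads one agent among millions fails, and no additional agent is available to repair it.

### 1.1 Our Contribution

We answer the question for minor-closed classes of networks, up to the difference between polynomial and quasi-polynomial time. An *apex graph* is a graph that becomes planar after deleting one vertex.

| Minor-closed class | Examples | Approximability of MMS |
|---|---|---|
| bounded treewidth | outerplanar, series-parallel | $1+\varepsilon$ in polynomial time (Theorem 1) |
| excludes an apex graph | planar, bounded genus | $1+\varepsilon$ in randomized quasi-polynomial time (Theorem 2) |
| contains all apex graphs | $K_6$-minor-free | NP-hard below $5/4$ (Theorem 3) |

To our knowledge, for an unbounded number of agents, no polynomial-time scheme was known even for treewidth two, and no quasi-polynomial-time scheme was known for planar graphs.

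**From Local Averages to Individual Guarantees.** Both algorithms rest on a lemma in Section 3. If the routes are short on average in every neighborhood, then overloaded agents can pass their excess work to nearby agents, and all routes become short.

**Bounded Treewidth.** In Section 4, we cut routes into pieces that meet at portals, and record only the total length of the pieces at each portal. Such a description can be found in polynomial time. When the pieces are rejoined at random, the error of a route is the sum of a forward and a backward martingale, and so it is small on average. For weights given in unary, the allocation can also be made non-wasteful.

**Planar Networks and the Apex Boundary.** In Section 5, we embed the network into a graph of polylogarithmic treedepth so that an optimal solution has small average stretch in all neighborhoods simultaneously. Section 6 shows that this cannot be extended to any further minor-closed class.

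### 1.2 Related Work

With identical agents, computing the MMS is the min-max multiple traveling salesman problem. The classical algorithm of Frederickson, Hecht, and Kim [8] has ratio $5/2-1/n$ on general graphs with $n$ agents. The closest work to ours is the polynomial-time scheme for trees by Becker and Paul [1]. They also redistribute small loads through a bipartite assignment, as our Lemma 3 does. Monroe and Mount [16] give a scheme for a fixed number of agents in the Euclidean plane.

Capacitated vehicle routing minimizes total length. It has quasi-polynomial-time schemes in the plane [5] and on graphs of bounded treewidth [12], and the dynamic program in Section 5 uses their method of counting rounded route segments. Sitters [17] reduces the Euclidean problem to covering points by many paths with common endpoints, an idea related to our pooling of pieces.

Minor-free graphs embed into graphs of small treewidth with expected distortion $1+\varepsilon$ [3, 13]. This yields schemes for many sum objectives on all proper minor-closed classes. We use [3] as a subroutine, but Theorem 3 shows that expected distortion alone cannot suffice for MMS. We also use the metric sparsity theorem of Bourneuf and Pilipczuk [2] and a variant of region growing [14]. Splitting a sum into forward and backward martingales goes back to Lyons and Zheng [15].

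## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$ and $x^+=\max\{x,0\}$. For treewidth and minors, we follow [4].

**Graph Theory.** Distances in a graph $G$ are denoted by $d_G$ or $d$, and the length of a walk $P$ by $|P|$. An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. The *treedepth* is the least depth of such a forest.

**Distribution of Delivery Orders.** An instance $\mathcal I$ consists of a connected undirected graph $G=(V,E)$ with positive rational edge weights $\omega$, a hub $h\in V$, a nonempty set of orders $O\subseteq V\setminus\{h\}$, and $n$ agents. A *route* is a closed walk from $h$. For $S\subseteq O$, let $\operatorname{cost}(S)$ be the length of a shortest route visiting $S$. An *allocation* is a partition $(\pi_1,\dots,\pi_n)$ of $O$ into possibly empty bundles. When $G$ is a tree and $O=V\setminus\{h\}$, this is the model of [11], with costs doubled.

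**Fairness.** Let
$$\operatorname{MMS}(\mathcal I)=\min_\pi\max_{i\in[n]}\operatorname{cost}(\pi_i).$$
An allocation is *$\alpha$-MMS* if every bundle costs at most $\alpha\cdot\operatorname{MMS}(\mathcal I)$. Our algorithms produce $n$ routes that visit all orders, and assign each order to an agent who visits it.

**Efficiency.** An allocation is *non-wasteful* if no order can be moved so that the giver's cost strictly decreases and the receiver's cost does not increase. In the model of [11], this agrees with their definition.

**Known Results.** We use the following three theorems.

**Fact 1** ([2, Theorem 1.7]). *There is a function $\tau$ with the following property. Given a $K_t$-minor-free weighted graph and $r>0$, one can compute in polynomial time a linearly ordered partition of its vertices into parts that induce subgraphs of diameter at most $r$. Let $G_Y$ be the subgraph induced by the part $Y$ and all later parts. For every $R>r$ and every part $X$, at most $\tau(t,R/r)$ parts $Y$ are joined to $X$ by a path of length at most $R$ in $G_Y$.*

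**Fact 2** ([6]). *For every fixed apex graph $K$, an unweighted $K$-minor-free graph of radius at most $\rho$, where $\rho\ge1$, has treewidth $\mathcal O(\rho)$.*

**Fact 3** ([3, Theorem 1.1]). *Fix $t$ and $\xi>0$. Given a connected unweighted $K_t$-minor-free graph $G$ with at most $N$ vertices, a randomized polynomial-time algorithm outputs a weighted graph $H$ with $V(G)\subseteq V(H)$ and treedepth $(\log N)^{\mathcal O(1)}$. For all $u,v\in V(G)$, we always have $d_H(u,v)\ge d_G(u,v)$, and $\mathbb E[d_H(u,v)]\le(1+\xi)d_G(u,v)$.*

## 3 Basic Observations

Throughout, $\varepsilon\le 1/4$ is fixed and $p=1/\varepsilon$ is an integer. We prove ratios of $1+\mathcal O(\varepsilon)$ with an absolute hidden constant, which suffices after rescaling $\varepsilon$.

First, we remove the weights. An instance is *normalized with bound $D$* if it is unweighted, every vertex is within distance $D$ of $h$, and there are at most $N=D^2$ vertices and at most $N$ agents. It is *feasible* if $n$ routes of length at most $D$ visit all orders.

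**Lemma 1.** *To find a $(1+\mathcal O(\varepsilon))$-MMS allocation on $G$, it suffices to find $n$ routes of length $(1+\mathcal O(\varepsilon))D$ visiting all orders in feasible normalized instances whose graphs are subgraphs of subdivisions of $G$. The bound $D$ is polynomial in $|E|$ and can be taken to be a multiple of any prescribed constant.*

*Proof.* We may assume $n\le |O|$. If the farthest order is at distance $d_0$ from $h$, then $2d_0\le\operatorname{MMS}\le 2|O|d_0$. We try the values $q=2d_0(1+\varepsilon)^i$ until this range is passed, and keep the best result. One of these values satisfies $\operatorname{MMS}\le q\le(1+\varepsilon)\operatorname{MMS}$.

Let $D$ be the least multiple of the prescribed constant with $D\ge4|E|/\varepsilon$, and put $u=(1+\varepsilon)q/D$. Delete the edges longer than $q$. Replace every other edge $e$ by a path of $\lceil\omega(e)/u\rceil\le D$ edges. Delete the vertices farther than $D$ from $h$, and skip this value of $q$ if an order is deleted. At most $1+|E|D\le D^2$ vertices remain.

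A shortest route for a bundle uses each edge at most twice. If its length is at most $q$, then its new length is at most $D/(1+\varepsilon)+2|E|\le D$. Conversely, a new route of length $\ell$ gives an original route of length at most $u\ell$ through the same orders. ∎

Next, we put Fact 1 into the form that we need.

**Lemma 2.** *Let $G$ be $K_t$-minor-free and $0<r<R$. In polynomial time, one can compute a set of* portals *$b$, each with a* region *$C_b\ni b$, such that:*

1. *$G[C_b]$ is connected, and all its vertices are within distance $R+r$ of $b$;*
2. *every vertex lies in at most $\tau(t,R/r)$ regions;*
3. *every connected subgraph $W$ of diameter at most $R$ lies in some $C_b$ such that $G[C_b]$ contains a path of length at most $r$ from $b$ to $W$.*

*Proof.* For each part $Y$ from Fact 1, choose a portal $b\in Y$. Let $C_b$ consist of the vertices within distance $R$ of $Y$ in $G_Y$. The first two properties follow directly. For the third, take the earliest part $Y$ that meets $W$. Then $W$ lies in $G_Y$, and hence in $C_b$. The required path exists inside $G[Y]$. ∎

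Taking $r=\rho$ and $R=2\rho$ gives a *$\rho$-cover*. This is a family of vertex sets, each of diameter at most $6\rho$ in $G$, such that every ball of radius $\rho$ lies in one of them and every vertex lies in at most $\kappa=\tau(t,2)$ of them.

The last lemma turns local averages into individual guarantees. We state it for metric spaces, where a walk is a sequence of points.

**Lemma 3.** *Let $L>0$. Suppose that each of $n$ routes in a metric space is a concatenation of $p$ walks, called* legs*, and that the legs are partitioned into* groups *such that:*

- *(a) the two ends of every leg are at distance at most $(1+\varepsilon)L$;*
- *(b) any two points on legs of the same group are at distance at most $16L$;*
- *(c) every group, with $K$ legs, satisfies $\sum_P(|P|-L)^+\le\varepsilon^2KL/4$, where $P$ ranges over its legs.*

*Then one can compute, in polynomial time, $n$ routes of length at most $(1+34\varepsilon)pL$ that together visit all points of the given routes.*

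*Proof.* Call a leg $P$ *long* if $|P|>(1+\varepsilon)L$. In that case $|P|\le 2(|P|-L)/\varepsilon$. Split the points of a long leg into *fragments* according to $\lfloor x/L\rfloor$, where $x$ is the length traveled from the start of the leg. Each fragment has length at most $L$. The number of fragments of $P$ is at most
$$\frac{|P|}{L}+1\le \frac{2|P|}{L}\le\frac{4(|P|-L)}{\varepsilon L}.$$
By (c), a group with $K$ legs has at most $\varepsilon K$ fragments.

For each of the $K$ legs in its group, let a fragment send weight $1/K$ to the route containing that leg. Every fragment sends total weight one. Every route receives at most $\varepsilon$ per leg, and so at most one in total. By Hall's theorem, the fragments can be matched to distinct routes, each having a leg in the fragment's group.

Replace every long leg by a direct move between its ends. By (a), all routes now have length at most $(1+\varepsilon)pL$. A matched route additionally leaves from the start of its leg in the relevant group, traverses its fragment, and returns. By (b), this adds at most $33L=33\varepsilon pL$. ∎

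## 4 Topologies of Bounded Treewidth

A dynamic program could count the partial routes of each rounded length. However, rounding errors accumulate along the tree decomposition, and rounding finely enough gives quasi-polynomial time. Our algorithm never records the length of an individual route.

**Theorem 1.** *For every fixed $k$ and $\varepsilon>0$, a $(1+\varepsilon)$-MMS allocation can be found in deterministic polynomial time on weighted graphs of treewidth at most $k$, with the number of agents part of the input.*

*Proof.* Assume $k\ge2$, so that subdivisions also have treewidth at most $k$. Consider a feasible normalized instance and set
$$s=576/\varepsilon^6,\qquad \lambda=D/p,\qquad \gamma=\lambda/s,\qquad r=\varepsilon\gamma,\qquad \gamma'=\gamma+3r\le2\gamma .$$
By Lemma 1, we may assume that all these numbers are integers. The graph is $K_{k+2}$-minor-free. Compute portals and regions by Lemma 2 with parameters $r$ and $R=\gamma$. Also compute a $2\lambda$-cover $\mathcal A$.

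**Plans.** A *color* is a tuple $c=(j,A,b,x)$. Here $j\in[ps]$ is its *index*, $A\in\mathcal A$, $b$ is a portal lying in $A$, and $x\in\{0,r,2r,\dots,\gamma'\}$. The region of the color is $C_b$. Every vertex lies in the regions of at most $\chi$ colors, where $\chi$ depends only on $k$ and $\varepsilon$.

A *plan* specifies, for each color $c=(j,A,b,x)$, a number $f_c\ge0$ and $2f_c$ walks in $G[C_b]$. Of these, $f_c$ are *in-pieces*, which end at $b$, and $f_c$ are *out-pieces*, which start at $b$. Pieces may have length zero. We require the following.

- **(P1)** Every in-piece of color $c$ starts within distance $x$ of $b$. Every out-piece of color $c$ ends within distance $\gamma'-x$ of $b$.
- **(P2)** The pieces of color $c$ have total length at most $f_c\gamma'$.
- **(P3)** There are $n$ in-pieces of index $1$, all starting at $h$, and all out-pieces of index $ps$ end at $h$. For every vertex $v$ and every $j<ps$, the number of out-pieces of index $j$ ending at $v$ equals the number of in-pieces of index $j+1$ starting at $v$. If $s$ does not divide $j$, this equality holds separately for each $A\in\mathcal A$.
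- **(P4)** Every order lies on some piece.

We show that a plan exists, that one can be found, and that any plan can be converted into short routes.

**Claim 1.** *A plan exists.*

*Proof.* Take $n$ routes of length at most $D$ that visit all orders. Cut each into $ps$ steps of length at most $\gamma$, and number them consecutively. By Lemma 2, each step can be extended by a detour of length at most $2r$ so that it visits a portal $b$ and stays in $C_b$. Split it at $b$ into an in-piece and an out-piece.

Let $x$ be the length of the in-piece, rounded up to a multiple of $r$. The out-piece then has length at most $\gamma'-x$. For $i\in[p]$, the extended steps numbered $(i-1)s+1,\dots,is$ of a route form a walk of length at most $2\lambda$. This walk lies in some $A\in\mathcal A$, which we use in the colors of all these steps. Conditions (P1)–(P4) follow. ◀

**Claim 2.** *A plan can be found in polynomial time.*

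*Proof.* We use an integer program with nonnegative variables. Fix a color $c$ with portal $b$.

For $v\in C_b$, the variable $\alpha_{c,v}$ counts in-pieces starting at $v$, and $\beta_{c,v}$ counts out-pieces ending at $v$. A binary variable $w_{c,v}$ asserts that $v$ lies on a piece of color $c$. Each orientation $e$ of an edge of $G[C_b]$ has two flow variables, $y_{c,e}$ and $z_{c,e}$. Writing $f_c$ for $\sum_v\alpha_{c,v}$, we impose these constraints:

1. At each $v\in C_b\setminus\{b\}$, the net outflow of $y_c$ is $\alpha_{c,v}+\beta_{c,v}$, and that of $z_c$ is $w_{c,v}$.
2. $z_{c,e}\le N y_{c,e}$ for all $e$.
3. $\sum_v\beta_{c,v}=f_c$, $\ \sum_e y_{c,e}\le\gamma' f_c$, and $w_{c,b}\le f_c$.
4. The variables $\alpha,\beta$ satisfy (P1) and (P3), and $\sum_c w_{c,v}\ge1$ for every order $v$.

Each constraint in item 4 involves the variables of a single vertex.

Given a plan, reverse its out-pieces and let $y_c$ count the traversals by pieces of color $c$. Every vertex on these pieces sends one unit of $z_c$ to $b$ along a simple path in the support of $y_c$. This is a solution in which all variables are at most $N^2$, and we add this bound to the program.

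Conversely, take a solution. The flow $y_c$ decomposes into cycles and paths to $b$, with $\alpha_{c,v}+\beta_{c,v}$ paths starting at each $v$. If $w_{c,v}=1$, then items 1–3 imply that $f_c\ge1$ and that $v$ is connected to $b$ in the support of $y_c$. Repeatedly splice a cycle into one of the walks to $b$ that it meets. When $f_c\ge1$, this absorbs every cycle in the component of $b$. Discard the other cycles, and reverse $\beta_{c,v}$ of the walks from each $v$. The result is a plan.

To solve the program, consider its incidence graph, which joins each variable to the constraints containing it. Take a tree decomposition of $G$ of width at most $k$, and fill its bags as follows.

- The variables and constraints of a vertex go into all bags containing that vertex.
- Those of an edge go into all bags containing both its ends.
- The constraints in item 3 go into all bags meeting $C_b$. These bags form a subtree because $G[C_b]$ is connected.

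This gives a tree decomposition of the incidence graph of width $\mathcal O(k^2\chi)$. The standard dynamic program [9] stores the value of each variable in a bag and the partial sum of each constraint in it. All these integers have absolute value $N^{\mathcal O(1)}$, so the running time is $N^{\mathcal O(k^2\chi)}$. ◀

**Claim 3.** *From a plan, one can compute in polynomial time $n$ routes of length $(1+\mathcal O(\varepsilon))D$ that visit all orders.*

*Proof.* We first bound the length of every piece, then join the pieces into legs, and finally apply Lemma 3.

*Bounding the pieces.* Fix a color $c$ with portal $b$. Cut each piece of length $\ell>\gamma/\varepsilon$ into at most $2\varepsilon\ell/\gamma$ subwalks of length at most $\gamma/\varepsilon$. Replace the piece itself by a shortest path between its ends, which has length at most $2\gamma$. By (P2), there are at most $4\varepsilon f_c\le f_c$ subwalks. Join both ends of each subwalk to $b$ by shortest paths, and append the resulting closed walks to distinct in-pieces of color $c$.

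This adds at most $6\gamma$ per subwalk. All pieces keep their ends and stay within distance $2\gamma$ of their portals, and all orders remain visited. Every piece now has length at most $\Lambda=3\gamma/\varepsilon$. Let $m_c^{\rm in}$ and $m_c^{\rm out}$ be the mean lengths of the in-pieces and out-pieces of a color $c$ with $f_c>0$. Then
$$m_c^{\rm in}+m_c^{\rm out}\le\gamma'+24\varepsilon\gamma=(1+27\varepsilon)\gamma. \tag{1}$$

*Forming the legs.* Fix $i\in[p]$ and $A\in\mathcal A$. Consider the pieces whose color has the set $A$ and an index in $(i-1)s+1,\dots,is$. Renumber these indices $1,\dots,s$. By (P3), every index has the same number $K$ of in-pieces and of out-pieces. Assume $K>0$.

For each $j<s$, fix a matching of the out-pieces of index $j$ to the in-pieces of index $j+1$ that start where they end. For each color, independently match its in-pieces to its out-pieces by a uniformly random bijection. This joins the pieces into $K$ legs, which form one group.

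Choose one of these legs uniformly, and write it as $I_1O_1\cdots I_sO_s$. Let $c_j$ be the common color of $I_j$ and $O_j$, and put
$$X_j=|I_j|-m^{\rm in}_{c_j},\qquad Y_j=|O_j|-m^{\rm out}_{c_j},\qquad Z=\sum_jX_j+\sum_jY_j .$$
By (1), the leg has length at most $L+Z$, where $L=(1+27\varepsilon)\lambda$.

The random leg can be generated by choosing $I_1$ uniformly and following the matchings forward. The prefix $I_1O_1\cdots I_j$ is independent of the bijections at index $j$. Given this prefix, $O_j$ is therefore uniform among the out-pieces of color $c_j$, and $Y_j$ has mean zero. Hence the $Y_j$ are orthogonal, and $\mathbb E[(\sum_jY_j)^2]\le s\Lambda^2$.

The same random leg can be generated by choosing $O_s$ uniformly and following the matchings backward. Given the suffix $O_jI_{j+1}\cdots O_s$, the piece $I_j$ is uniform among the in-pieces of color $c_j$. Hence $\mathbb E[(\sum_jX_j)^2]\le s\Lambda^2$ as well.

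It follows that $\mathbb E[Z^2]\le4s\Lambda^2$. So some choice of bijections satisfies $\sum_P Z(P)^2\le4Ks\Lambda^2$, where $P$ ranges over the $K$ legs.

Such a choice can be found by conditional expectations, treating the indices in increasing order. At the current index, let $a(I)$ be the known sum of the deviations $X,Y$ up to and including the in-piece $I$. Let $a'(O')$ be the expected sum of the deviations from the out-piece $O'$ onward, computed by averaging backward. For a color-preserving bijection $\sigma$ at this index, the conditional expectation of $\sum_PZ(P)^2$ is a constant plus $2\sum_Ia(I)a'(\sigma(I))$. A minimum-cost matching minimizes it.

*Applying Lemma 3.* By the Cauchy–Schwarz inequality and $\sqrt s=24/\varepsilon^3$,
$$\sum_P(|P|-L)^+\le\sum_P|Z(P)|\le2K\Lambda\sqrt s=\frac{6K\lambda}{\varepsilon\sqrt s}\le\frac{\varepsilon^2KL}{4}.$$
This is condition (c). By (P1), the ends of a leg are at distance at most $s\gamma'\le L$, which gives (a). All legs of the group lie within distance $2\gamma$ of $A$. The group therefore has diameter at most $12\lambda+4\gamma\le16L$, which gives (b).

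By (P3), the legs of all groups concatenate into $n$ routes with $p$ legs each. Lemma 3 turns them into routes of length at most $(1+34\varepsilon)(1+27\varepsilon)D$. ◀

The three claims and Lemma 1 prove the theorem. ∎

For small weights, the efficiency requirement of [11] can be added at no loss in fairness.

**Corollary 1.** *For every fixed $k$ and $\varepsilon>0$, a $(1+\varepsilon)$-MMS and non-wasteful allocation can be found in polynomial time on graphs of treewidth at most $k$ with integer weights given in unary.*

*Proof.* Start from the allocation of Theorem 1. While some move violates non-wastefulness, make it. No cost increases, and the total cost drops by at least one. The initial total is at most $2n\sum_e\omega(e)$, so there are polynomially many moves. The cost of a bundle is computable in polynomial time by standard dynamic programming on a tree decomposition. ∎

## 5 Planar and Apex-Minor-Free Topologies

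Applying Fact 3 to the whole network could stretch all routes in some neighborhood. We instead partition the network into cores, each meeting only a constant number of groups of legs, and embed each core separately. The boundaries between the cores must be cheap for all groups at once.

**Theorem 2.** *Fix an apex graph $K_0$ and $\varepsilon>0$. On weighted $K_0$-minor-free graphs, with the number of agents part of the input, a randomized algorithm finds a $(1+\varepsilon)$-MMS allocation with probability at least $1/2$ in time $\exp\big((\log|\mathcal I|)^{\mathcal O(1/\varepsilon^2)}\big)$.*

*Proof.* By enlarging $K_0$ to another apex graph, we may assume that it has minimum degree at least three. Subdividing edges then preserves $K_0$-minor-freeness. Consider a feasible normalized instance. Let $\kappa$ be the overlap bound of the covers from Section 3, for $t=|V(K_0)|$. Set
$$\lambda=\frac Dp,\quad r=\frac{\varepsilon\lambda}2,\quad \eta=\frac{\varepsilon^2}{36},\quad J=\lfloor\log_2N\rfloor+1,\quad \rho_0=\left\lfloor \frac{r}{(\kappa J+1)^{\kappa/\eta}}\right\rfloor .$$
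By Lemma 1, we may assume that $\lambda$ and $r$ are integers and that $D$ is large enough for $\rho_0\ge1$. Note that $D/\rho_0=(\log N)^{\mathcal O(1/\varepsilon^2)}$. Compute an $r$-cover $\mathcal Q$.

**Claim 4.** *For every $U\subseteq V$, there is a set $F$ of $\mathcal O(D/\rho_0)$ vertices with the following property. After deleting all vertices within distance $\rho_0$ of $F$, every component contains at most $|U|/2$ vertices of $U$.*

*Proof.* Take a breadth-first search tree from $h$. Cut the edge above every vertex whose depth is a positive multiple of $\rho_0$. Each resulting subtree lies within distance $\rho_0$ of its root. Contracting the subtrees in $G$ gives a minor of radius at most $D/\rho_0$, which has treewidth $\mathcal O(D/\rho_0)$ by Fact 2.

Weight each subtree by its number of vertices in $U$. Some bag of a tree decomposition of the minor leaves only components of at most half the total weight. Let $F$ consist of the roots of the subtrees in this bag. ◀

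For each $U$ that arises below, we find such a set $F(U)$ by a deterministic exhaustive search, in quasi-polynomial time.

**Districts and cores.** We decompose $G$ recursively into connected *districts*, starting with $V$. In a district $U$, assign each $a\in F(U)$ to a set of $\mathcal Q$ that contains the ball of radius $r$ around $a$. The vertices assigned to the same set form a *batch* $B$, and we denote that set by $Q_B$.

Process the batches in a fixed order. For a batch $B$, let $U'$ be the part of $U$ not yet removed, and put
$$X_B(\rho)=\{v\in U':d_G(v,B)\le\rho\}.$$
Choose an integer radius $\rho_B\in[\rho_0,r)$ and remove the *core* $X_B(\rho_B)$. After all batches, the components of the remainder of $U$ become its child districts.

By Claim 4, each child has at most $|U|/2$ vertices. Hence there are at most $J$ levels, and the cores partition $V$. Every district loses at least one vertex, so there are at most $N$ districts.

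**Host graphs.** For each nonempty core $X$, a *trial* applies Fact 3, with $\xi=\eta/(2\kappa)$, to every component of $G[X]$. We run $2J$ independent trials and choose one. Given the choices of radii and trials, the *host* $H$ consists of:

- the disjoint union of the chosen embeddings of all cores;
- for each district $U$ and each $a\in F(U)$, a new copy of $a$, joined to every $v\in U$ by an edge of length $d_G(a,v)$;
- a new vertex $h^*$, joined to $h$ by an edge of length zero.

The host has the following elimination forest. Its root is $h^*$. The copies made for a district form a chain, with the chain of $V$ directly below $h^*$. Below each chain hang the chains of the child districts and the elimination forests of the district's embedded cores. The latter are found by exhaustive search. The depth is at most some $\Delta=(\log N)^{\mathcal O(1/\varepsilon^2)}$.

**Claim 5.** *Every host satisfies $d_G(u,v)\le d_H(u,v)\le d_G(u,v)+2r$ for all $u,v\in V$.*

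*Proof.* Neither the embeddings nor the copies shorten any distance. For the upper bound, take a shortest $u$–$v$ path in $G$ and the first core removed that meets it. The path lies in the district of this core, since it is connected and avoids all earlier cores. It passes within distance $r$ of some vertex $a$ of the core's batch. Going through the copy of $a$ costs $d_G(u,a)+d_G(a,v)\le d_G(u,v)+2r$. ◀

**Claim 6.** *With probability at least $1/2$, some choice of radii and trials gives a host in which $n$ routes of length at most $(1+34\varepsilon)D$ visit all orders.*

*Proof.* Fix $n$ routes of length at most $D$ in $G$ that visit all orders. Cut each into $p$ legs of length at most $\lambda$. Take a $2\lambda$-cover, and assign each leg to a set $A$ containing the ball of radius $2\lambda$ around its start. The legs assigned to $A$ form a group. Let $K_A$ be their number.

A set $Q\in\mathcal Q$ has diameter at most $6r\le\lambda$. If it meets a leg of the group $A$, then $Q\subseteq A$. Hence each $Q$ meets legs of at most $\kappa$ groups.

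Let $\mu_A(v)$ be the number of traversals, by legs of $A$, of edges incident with $v$. Extend $\mu_A$ additively to vertex sets. Then $\mu_A(V)\le2K_A\lambda$.

*Choosing the radii.* Consider a batch $B$ in a district $U$, with all earlier radii fixed. Let $\operatorname{cut}_A(\rho)$ count the traversals, by legs of $A$, of edges between $X_B(\rho)$ and $U'\setminus X_B(\rho)$. Define
$$g_A(\rho)=\mu_A(X_B(\rho))+\frac{\mu_A(U\cap Q_B)}{\kappa J}.$$
We show that some integer $\rho\in[\rho_0,r)$ satisfies
$$\rho\cdot\operatorname{cut}_A(\rho)\le\eta\, g_A(\rho)\quad\text{for every group }A. \tag{2}$$

Since $X_B(r)\subseteq U\cap Q_B$, only the groups with $\mu_A(U\cap Q_B)>0$ can violate (2). There are at most $\kappa$ of them. Let $\Phi(\rho)$ be the product of their values $g_A(\rho)$. Each factor is positive and nondecreasing, and grows by a factor of at most $\kappa J+1$ over the whole range. Thus $\Phi(r)/\Phi(\rho_0)\le(\kappa J+1)^\kappa$.

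The outer end of every edge counted by $\operatorname{cut}_A(\rho)$ lies in $X_B(\rho+1)$. So $g_A(\rho+1)\ge g_A(\rho)+\operatorname{cut}_A(\rho)$. If (2) fails at $\rho$, then
$$\Phi(\rho+1)/\Phi(\rho)>1+\eta/\rho\ge(1+1/\rho)^\eta .$$
Failure at every $\rho$ would give $\Phi(r)/\Phi(\rho_0)>(r/\rho_0)^\eta\ge(\kappa J+1)^\kappa$, a contradiction. We choose $\rho_B$ to satisfy (2).

*Edges between cores.* Suppose that the ends of an edge lie in different cores, and that $X_B(\rho_B)$ is the first of the two to be removed. The traversals of this edge are counted in $\operatorname{cut}_A(\rho_B)$. Its ends are at distance at most $2\rho_B+1$ in $H$, through the copy of a vertex of $B$. So each traversal becomes longer by at most $2\rho_B$.

The cores are disjoint, and each vertex lies in at most $J$ districts and at most $\kappa$ sets of $\mathcal Q$. The sum of $g_A(\rho_B)$ over all batches of all districts is therefore at most $2\mu_A(V)$. By (2), edges between cores lengthen the legs of $A$ by at most $4\eta\mu_A(V)\le8\eta K_A\lambda$ in total.

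*Edges inside cores.* A core lies in a set of $\mathcal Q$, so it meets at most $\kappa$ groups. Suppose that $A$ makes $t_A$ traversals inside the core. In one trial, their total increase in length is nonnegative and has expectation at most $\eta t_A/(2\kappa)$. By Markov's inequality and a union bound, with probability at least $1/2$ the increase is at most $\eta t_A$ for every $A$.

The radii chosen above do not depend on the trials. So, with probability at least $1-N2^{-2J}\ge1/2$, every core has such a trial. Choose these trials. Edges inside cores then lengthen the legs of $A$ by at most $\eta K_A\lambda$.

*Applying Lemma 3.* View the legs as sequences of points in the metric space $(V,d_H)$, and take $L=\lambda$. The total increase for $A$ is at most $9\eta K_A\lambda=\varepsilon^2K_A\lambda/4$, which gives (c). By Claim 5, the ends of a leg are at distance at most $\lambda+2r=(1+\varepsilon)\lambda$, and each group has diameter at most $12\lambda+2r$. These give (a) and (b). ◀

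The routes in Claim 6 have $\mathcal O(D)$ points each. Expand their moves into simple shortest paths of $H$, and let the routes start and end at $h^*$. We call the resulting walks the *target walks*. They have at most $M$ edges in total, for a known bound $M=N^{\mathcal O(1)}$.

**Claim 7.** *If the event of Claim 6 occurs, then $n$ routes in $G$ of length $(1+\mathcal O(\varepsilon))D$ that visit all orders can be found in time $\exp\big((\log N)^{\mathcal O(1/\varepsilon^2)}\big)$.*

*Proof.* First suppose that the host is known. Let $\delta=\varepsilon/(1+\Delta\lceil\log_2M\rceil)$. A *label* is either $0$ or a number $(1+\delta)^i/M\le20D$ with an integer $i\ge0$. A *profile* is a multiset of at most $M+1$ triples $(a,b,\ell)$, where $\ell$ is a label. A triple represents an $a$–$b$ walk in $H$ of length at most $\ell$.

For each vertex $v\ne h^*$ of the elimination forest, we compute a table of profiles, from the leaves upward.

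1. Form all unions of one profile from each child's table, adding the children one at a time. If $v$ is an order, add the triple $(v,v,0)$.
2. Close this collection under two operations. The first adds a triple for an edge between $v$ and an ancestor, in either direction. The second replaces $(a,b,\ell)$ and $(b,c,\ell')$ by $(a,c,\ell+\ell')$. In both, round the length up to a label.
3. Keep the profiles in which all ends are proper ancestors of $v$.

Results that exceed the size or label limit are discarded. By induction, every stored profile is realized by walks that visit all orders in the subtree $T_v$ of $v$.

An *excursion into $T_v$* is a maximal run of vertices of a target walk in $T_v$, extended by one vertex at each end. Its ends are proper ancestors of $v$. It is a concatenation of excursions into the subtrees of children of $v$ and of edges between $v$ and its ancestors. We can perform this concatenation in a balanced binary order, in at most $\lceil\log_2M\rceil$ rounds. If $v$ is an order, some excursion visits it and absorbs $(v,v,0)$ without changing a label.

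Thus each table contains a profile for the excursions, in which each edge length has been rounded at most $1+\Delta\lceil\log_2M\rceil$ times. Rounding tiny edges up to $1/M$ adds at most one in total. The table of the child of $h^*$ therefore contains a profile of at most $n$ closed walks with labels at most $e^\varepsilon((1+34\varepsilon)D+1)$. We select a profile of at most $n$ walks whose largest label is smallest, and trace back its walks. By Claim 5, they give routes in $G$ that are no longer.

To search over hosts, we work recursively over districts. In a district, try every choice of its radii and trials. For each choice, compute the tables of the child districts, and run the steps above through the embedded cores and the district's chain. Return the union, over all choices, of the tables at the top of the chain.

The ancestors of the district and their edges into it do not depend on these choices. Choices in different child districts do not interact. So every final profile is realized in some host, and the profile described above is included.

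There are $\mathcal O(\delta^{-1}\log N)$ labels, and hence $(M+2)^{\mathcal O(\Delta^2\delta^{-1}\log N)}$ profiles at each vertex. A district has at most $(2Jr)^{|F(U)|}$ choices, each with at most $N$ children, and the recursion has depth at most $J$. This gives the stated running time. ◀

Claims 6 and 7 and Lemma 1 prove the theorem. ∎

## 6 Topologies with an Apex

The proof of Theorem 2 needs the excluded minor to be an apex graph only in Claim 4. This restriction cannot be removed.

**Theorem 3.** *For every $\alpha<5/4$, it is NP-hard to find an $\alpha$-MMS allocation, even if $G$ is an unweighted apex graph and every vertex other than the hub is an order.*

*Proof.* It is NP-complete to decide whether the vertices of a planar graph on $3n$ vertices can be partitioned into $n$ connected triples [7]. Given such a graph, add a hub adjacent to all its vertices, and take $n$ agents.

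A route of length at most four visits at most three orders. Three orders can be visited by such a route exactly when they form a connected triple in the planar graph. Hence $\operatorname{MMS}\le4$ if and only if the partition exists. In that case, all costs in an $\alpha$-MMS allocation are integers below five. Its bundles then form the required partition, which can be checked in polynomial time. ∎

A minor-closed class either excludes some apex graph or contains them all. Theorems 2 and 3 therefore give a dichotomy.

**Corollary 2.** *Assume that some problem in NP has no bounded-error randomized quasi-polynomial-time algorithm. Then MMS admits a randomized quasi-polynomial-time approximation scheme on a minor-closed class of graphs if and only if the class excludes an apex graph.*

## 7 Concluding Remarks

For identical agents with a common hub, cycles do not prevent arbitrarily good approximation of the minimax share. Among minor-closed classes, the obstacle is the presence of all apex graphs.

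We have not obtained a polynomial-time scheme for planar networks, and this is the main remaining question. The logarithmic-treewidth embedding of Le [13] may help, but our districts and profiles would also have to be replaced. The exponent in Theorem 1 depends on $k$ and $\varepsilon$, and we do not know whether this dependence can be removed. Finally, we obtain non-wastefulness only for bounded treewidth and unary weights. Extending it to arbitrary weights remains open.
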